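\documentclass{amsart}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\Si}{\Sigma_{\mathrm{int}}}
\newcommand{\Se}{\Sigma_{\mathrm{ext}}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\begin{document}

\title[RLCT networks: Realisations from a dimension count]{Passive and reciprocal networks: Structured realisations from a dimension count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pates characterised the behaviors of linear networks of resistors, inductors, capacitors and ideal transformers by passive, signature symmetric state-space models. He also showed that when one of the first three element types is absent, the external behavior has such a model that is controllable and observable. We give a short, self-contained proof of this realisation theorem, in both directions and with no assumption on the topology. The model comes from one application of the rank--nullity theorem, with no normal form for the resistive part of the network and no elimination of differential equations. With the help of standard synthesis results, we then reprove his three theorems on $H_2$ and $H_\infty$ control. A few misprints in the original statements are corrected.
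\end{abstract}

\maketitle

\section{Introduction}

Why should the equations of an electrical network have a state-space form at all? The capacitor voltages and inductor currents are the obvious candidates for a state, but loops, cutsets and transformers can tie them to each other and to the terminals. Nor is it clear which terminal variables can serve as inputs. Nevertheless, every network of resistors (R), inductors (L), capacitors (C) and transformers (T) has a model
\begin{equation}\label{eq:ss}
\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
in which, for some signature matrix $\Sigma=\diag(\Si,\Se)$,
\begin{equation}\label{eq:st}
\Sigma H=H\T\Sigma\quad\text{and}\quad H+H\T\succeq0,\qquad\text{where }H=\mat{-A&-B\\C&D}.
\end{equation}

For proper transfer functions this is classical \cite{AV,Wil}. Transfer functions do not record uncontrollable modes, and the extension to behaviors is due to Hughes \cite{Hug17,Hug19}. Building on that work, Pates proved a realisation theorem in two parts \cite[Theorems 1 and 2]{Pat}. The first characterises the full behavior, including the variables of the capacitors and inductors. The second characterises the external behaviors of the seven classes in Table~\ref{tab} by controllable and observable models. This is the main structural result of \cite{Pat}, and the explicit optimal controllers found there rest on it.

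The proof in \cite{Pat} starts from a normal form \cite[Theorem 5]{Hug17}. The reactive elements are divided into two groups so that the rest of the network has a hybrid matrix with a special pattern of zeros. One group is eliminated by row operations on a matrix of differential operators, and a rescaling by a matrix square root is shown to respect the signatures. Hughes starts from the same normal form in \cite[proof of Theorem 9]{Hug18}. The converse in \cite{Pat} appeals to network synthesis \cite{AV}, and the passage to minimal models uses a criterion for equality of behaviors and Willems' theorem on lossless realisations. More recent geometric treatments work with differential-algebraic models \cite{GHR,SM}, or obtain explicit models under rank conditions that exclude degenerate loops and cutsets \cite{Gui}.

The proof given here uses none of these results. We take as state space the subspace $\mathcal E$ of capacitor voltages and inductor currents that the wiring permits, and we choose the inputs by looking at the network with these variables set to zero. A short power argument shows that state and input determine everything else, up to a vector in $\mathcal E^\perp$. Counting dimensions then shows that state and input are free, and reciprocity shows that $\mathcal E$ splits into a capacitor part and an inductor part. In a basis of $\mathcal E$ that is orthonormal for the stored energy, the network equations are already \eqref{eq:ss} and \eqref{eq:st}.

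Several of the ingredients are old. Lemma~\ref{lem} is classical nodal analysis and synthesis (compare \cite{AV}), and is proved here for completeness. The power argument adapts the fact that the domain and the multivalued part of a maximal monotone linear relation are orthogonal complements (see \cite{GHR,SM} for such relations). Selecting independent coordinates is the usual way to obtain a hybrid description \cite{ANZ}. The orthogonal restriction to the controllable subspace is taken from \cite{Pat}. Our contribution is to combine them so that the normal form and the elimination are unnecessary.

The paper is organised as follows. Section~\ref{sec:net} contains the complete proof of the realisation theorem (Theorems~\ref{thm:1} and~\ref{thm:2}), starting from Kirchhoff's laws. Section~\ref{sec:ctl} is a supplement that treats the three control theorems of \cite{Pat}, and only there do we quote outside results. Theorems and problems are numbered as in \cite{Pat}. Where a statement there contains a misprint, we say so and prove the corrected version.

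\section{Notation}

A signature matrix is diagonal with diagonal entries $\pm1$. We call $M$ \emph{$\Sigma$-symmetric} if $\Sigma M=M\T\Sigma$. The relations $M\succeq0$ and $M\succ0$ include symmetry, $|\cdot|$ is the Euclidean norm, and matrix blocks may be empty. Signals are locally integrable functions on $\R$, identified when equal almost everywhere, and derivatives are weak.

Given terminal pairs with currents $i$ and voltages $v$, the \emph{hybrid variables} for a signature matrix $\Sigma$ are the vectors $(a,b)$ with entries
\[
(a_k,b_k)=(v_k,i_k)\ \text{ if }\Sigma_{kk}=1,\qquad (a_k,b_k)=(i_k,v_k)\ \text{ if }\Sigma_{kk}=-1.
\]

\section{Network Behaviors and Their Symmetric Realisations}\label{sec:net}

We first describe the static part of a network, then attach the reactive elements, and finally discard the states that cannot be seen from the terminals.

\subsection{Preliminaries on RLCT Networks}

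As in \cite{Pat}, a network is a \emph{box} of wires, resistors and transformers with $n=r+m$ terminal pairs. A capacitor or an inductor is connected across each of the $r$ internal pairs, and the $m$ external pairs are the driving points. Transformers are ideal, with laws $v_1=T\T v_2$ and $i_2=-Ti_1$ for a real turns-ratio matrix $T$.

Let $\Sigma_0$ be the $r\times r$ signature matrix with $+1$ for each capacitor and $-1$ for each inductor, and let $(e,f)$ be the corresponding hybrid variables. Thus $e$ lists the capacitor voltages and inductor currents, and the element laws are
\begin{equation}\label{eq:el}
f=\Lambda\dot e,
\end{equation}
where $\Lambda\succ0$ is the diagonal matrix of capacitances and inductances. The box confines $p=(i,v)$ to a subspace $\mathcal R\subseteq\R^{2n}$, which we call its \emph{relation}. The \emph{behavior} of the network is the set of signals with values in $\mathcal R$ that satisfy \eqref{eq:el}. The \emph{external behavior} is its projection onto the driving points.

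The currents entering the box are $j=(-i_{\mathrm{int}},i_{\mathrm{ext}})$. Define the power form
\[
\langle p,p'\rangle=v\T j'.
\]

\begin{lemma}\label{lem}
A subspace $\mathcal R\subseteq\R^{2n}$ is the relation of a box if and only if $\dim\mathcal R=n$ and the power form is symmetric and positive semi-definite on $\mathcal R$. The box can be built without resistors if and only if, in addition, the form vanishes on $\mathcal R$.
\end{lemma}

\begin{proof}
The wires and transformers confine the node potentials to a subspace, and can draw from the nodes exactly those currents that are orthogonal to it. With coordinates $\phi\in\R^q$ on this subspace, Kirchhoff's and Ohm's laws therefore read
\begin{equation}\label{eq:nod}
v=N\T\phi,\qquad Nj=G\phi,
\end{equation}
where the conductance matrix $G\succeq0$ is zero if there are no resistors. Hence $\langle p,p'\rangle=\phi\T G\phi'$. Let $\rho$ be the rank of $\mat{N&G}$. The solutions $(j,\phi)$ of $Nj=G\phi$ form a space of dimension $n+q-\rho$, and those with $j=v=0$ form a space of dimension $q-\rho$. So \eqref{eq:nod} defines a relation of dimension $n$.

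Conversely, parametrise $\mathcal R$ as $(j,v)=(J\phi,N\T\phi)$. Then $G=NJ$ is the matrix of the power form, so $G=EE\T$ for some $E$. Every point of $\mathcal R$ satisfies \eqref{eq:nod}, so by dimension $\mathcal R$ is the relation \eqref{eq:nod}. To build it, take a transformer with turns-ratio matrix $\mat{N&E}$, leave the windings with voltages $\phi$ open, and connect unit resistors across those with voltages $E\T\phi$. If the form vanishes, take $E$ empty.
\end{proof}

\subsection{State-Space Descriptions of the Full Behavior}

The following theorem says that, beyond \eqref{eq:ss} and the element values, one matrix $U$ suffices to describe the internal variables.

\begin{theorem}\label{thm:1}
Let $\mathcal B$ be a set of signals $(i,v)$ on $n=n_{\mathrm C}+n_{\mathrm L}+m$ terminal pairs. Up to the numbering of these pairs, the following are equivalent:
\begin{enumerate}
\item $\mathcal B$ is the behavior of an RLCT network with $n_{\mathrm C}$ capacitors, $n_{\mathrm L}$ inductors and $m$ driving points.
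\item In the hybrid variables $(e,f)$ for $\Sigma_0$ and $(u,y)$ for $\Se$, the set $\mathcal B$ is given by
\begin{equation}\label{eq:full}
e=Ux,\qquad f=\Lambda U(Ax+Bu),\qquad (x,u,y)\text{ solves \eqref{eq:ss}}.
\end{equation}
Here \eqref{eq:st} holds, the signature matrix $\Sigma_0$ has $n_{\mathrm C}$ positive and $n_{\mathrm L}$ negative entries, $\Lambda\succ0$ is diagonal, and
\begin{equation}\label{eq:U}
U\T\Lambda U=I,\qquad \Sigma_0U=U\Si.
\end{equation}
\item As in (2), but with \eqref{eq:U} replaced by $\Sigma_0=\diag(\Si^\dagger,\Si)$ and
\[
\Lambda=Q\T\mat{\Theta&0\\0&\Phi}Q,\qquad
U=Q\T\mat{-\Theta^{-1}\Gamma\T\\ \Phi^{-\frac12}\Delta}\Phi^{-\frac12}.
\]
Here $\smat{\Theta&\Gamma\T\\\Gamma&\Phi}\succ0$ and the orthogonal matrix $Q=\diag(Q_1,Q_2)$ both commute with $\Sigma_0$, and $\Delta=(\Phi-\Gamma\Theta^{-1}\Gamma\T)^{\frac12}$.
\end{enumerate}
Moreover, (1) holds for a network without resistors if and only if (2) holds with $H+H\T=0$.
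\end{theorem}

Statement (3) is the parametrisation used in \cite[Theorem 1]{Pat}, and is included only to recover that form of the result. Substituting it into \eqref{eq:full} gives the matrix $\mathcal F$ of \cite[(3.4)]{Pat} with two misprints corrected. In the printed matrix, $\Phi^{-1/2}$ and $\Theta^{-1}$ are interchanged in the first block row, and $Q_2\T$ is missing from the fifth.

\begin{proof}
For any choice of $\Sigma_0$ and $\Se$, checking one terminal pair at a time gives
\begin{align}
\langle p,p'\rangle+\langle p',p\rangle&=(u\T y'-e\T f')+(y\T u'-f\T e'),\label{eq:sum}\\
\langle p,p'\rangle-\langle p',p\rangle&=(u\T\Se y'-e\T\Sigma_0f')-(y\T\Se u'-f\T\Sigma_0e').\label{eq:dif}
\end{align}

\textit{(2)} $\Rightarrow$ \textit{(1)}: For $U$ satisfying \eqref{eq:U} and any $H$, consider the static relation
\begin{equation}\label{eq:rel}
e=Ux,\qquad U\T f=Ax+Bu,\qquad y=Cx+Du\qquad\text{for some }x.
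\end{equation}
The vector $\xi=(x,u)$ is free and determines $f$ up to $\ker U\T$, so this relation has dimension $n$. On it $H\xi=(-U\T f,y)$, so the right-hand sides of \eqref{eq:sum} and \eqref{eq:dif} are
\[
\xi\T(H+H\T)\xi'\qquad\text{and}\qquad\xi\T(\Sigma H-H\T\Sigma)\xi'.
\]
By Lemma~\ref{lem}, \eqref{eq:rel} is the relation of a box if and only if \eqref{eq:st} holds, and of a box without resistors if and only if also $H+H\T=0$. Now attach the reactive elements. Since $e=Ux$, the law \eqref{eq:el} says that $f=\Lambda U\dot x$, and then $U\T f=\dot x$. Thus \eqref{eq:el} and \eqref{eq:rel} together are equivalent to \eqref{eq:full}.

\textit{(1)} $\Rightarrow$ \textit{(2)}: By the preceding paragraph, it suffices to write the relation $\mathcal R$ of the given box in the form \eqref{eq:rel}. Let $\mathcal E$ be the space of vectors $e$ that occur in $\mathcal R$, and $\mathcal V$ the space of external voltages that occur together with $e=0$. Choose a set $K$ of driving points such that restriction to $K$ maps $\mathcal V$ bijectively onto $\R^K$. (Take a maximal independent set of rows in a basis matrix of $\mathcal V$.) Let $\Se$ be $+1$ on $K$ and $-1$ elsewhere. We claim that for $p\in\mathcal R$,
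\begin{equation}\label{eq:key}
e=0,\ u=0\qquad\Longrightarrow\qquad y=0,\ f\in\mathcal E^\perp.
\end{equation}
Indeed, $\langle p,p\rangle=0$ by \eqref{eq:sum}. The form is semi-definite, so $\langle p,p'\rangle=0$ for all $p'\in\mathcal R$. By \eqref{eq:sum} again,
\[
y\T u'=f\T e'\qquad\text{for all }p'\in\mathcal R.
\]
The external voltage of $p$ lies in $\mathcal V$ and vanishes on $K$. It is therefore zero, so $y$ vanishes outside $K$. Among the $p'$ with $e'=0$, the entries of $u'$ on $K$ are arbitrary, so $y$ vanishes on $K$ too. The last display now says that $f\perp\mathcal E$, which proves \eqref{eq:key}.

Consider the map $p\mapsto(e,u)$ from $\mathcal R$ to $\mathcal E\times\R^m$. Its rank is at most $\dim\mathcal E+m$, and by \eqref{eq:key} its nullity is at most $\dim\mathcal E^\perp$. These bounds add up to $n=\dim\mathcal R$, so both are attained. Hence the map is onto, and every $f\in\mathcal E^\perp$ occurs in its kernel.

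For $p$ in this kernel, \eqref{eq:dif} gives $f\T\Sigma_0e'=0$ for all $e'\in\mathcal E$. Therefore $\Sigma_0\mathcal E\subseteq\mathcal E$, and $\mathcal E$ is the sum of a capacitor part and an inductor part. Taking a $\Lambda$-orthonormal basis of each part gives a basis matrix $U$ of $\mathcal E$ that satisfies \eqref{eq:U}. Write $e=Ux$. By \eqref{eq:key}, $(U\T f,y)$ is a linear function of $(x,u)$ on $\mathcal R$, and this defines $A,B,C,D$. So $\mathcal R$ is contained in the relation \eqref{eq:rel}, and equals it by dimension.

It remains to translate between (2) and (3).

\textit{(3)} $\Rightarrow$ \textit{(2)}: Every factor of $U$ respects the signatures, and
\[
U\T\Lambda U=\Phi^{-\frac12}(\Gamma\Theta^{-1}\Gamma\T+\Delta^2)\Phi^{-\frac12}=I.
\]

\textit{(2)} $\Rightarrow$ \textit{(3)}: Number the internal pairs so that $U=\smat{U_1\\U_2}$ with $U_2$ invertible, and partition $\Lambda=\diag(\Theta,\Phi)$ and $\Sigma_0=\diag(\Si^\dagger,\Sigma')$ to match. Since $\Sigma'U_2=U_2\Si$, the orthogonal matrix $O=(U_2U_2\T)^{-1/2}U_2$ satisfies $O\Si O\T=\Sigma'$. Using $Ox$ as the state, we may thus assume that $U_2\succ0$ and $\Si=\Sigma'$. Put $Q=I$ and $\Gamma\T=-\Theta U_1\Phi^{1/2}$. Then \eqref{eq:U} gives $\Si^\dagger\Gamma\T=\Gamma\T\Si$ and
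\[
\Phi-\Gamma\Theta^{-1}\Gamma\T=\Phi^{\frac12}(I-U_1\T\Theta U_1)\Phi^{\frac12}=(\Phi^{\frac12}U_2\Phi^{\frac12})^2\succ0.
\]
So $\Delta=\Phi^{1/2}U_2\Phi^{1/2}$, and (3) holds.
\end{proof}

\begin{example}
Connect two capacitors $c_1,c_2$ in parallel across one driving point. Then $\mathcal E$ is spanned by $(1,1)$ and $\mathcal V=0$, so $K$ is empty and the input is the current. With $b=(c_1+c_2)^{-1/2}$ we get $U=\smat{b\\b}$, $\dot x=bu$ and $y=bx$. The space $\mathcal E^\perp$ consists of the currents that circulate around the capacitor loop.
\end{example}

\subsection{External Behaviors and Minimal Realisations}

Dropping $e$ and $f$ from \eqref{eq:full} shows that the external behaviors of RLCT networks are exactly those of the models satisfying \eqref{eq:st}. When one of R, L and C is missing, more can be said.

\begin{table}
\caption{Realisations of the seven classes, after \cite[Table 1]{Pat}. In every row $\Se=\diag(I,-I)$, and $D$ has blocks $D_{11},D_{12},D_{21},D_{22}$ with $D_{21}=-D_{12}^{\mathsf T}$. Dashes mean that there is no state.}\label{tab}
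\renewcommand{\arraystretch}{1.8}
\small
\begin{tabular}{l|c|c|c|c|l}
\hline
&$\Si$&$A$&$B$&$C$&Conditions\\\hline
T&--&--&--&--&$D_{11}=0$, $D_{22}=0$\\
LT&$-I$&$0$&$\smat{B_1&0}$&$B\T$&$D_{11}=0$, $D_{22}=0$\\
CT&$I$&$0$&$\smat{0&B_2}$&$B\T$&$D_{11}=0$, $D_{22}=0$\\
LCT&$\smat{I&0\\0&-I}$&$\smat{0&A_{12}\\-A_{12}\T&0}$&$\smat{0&B_{12}\\B_{21}&0}$&$B\T$&$D_{11}=0$, $D_{22}=0$\\\hline
RT&--&--&--&--&$D_{11}\succeq0$, $D_{22}\succeq0$\\
RLT&$-I$&$A$&$\smat{B_1&B_2}$&$\Se B\T$&$\smat{-A&B_2\\B_2\T&D_{22}}\succeq0$, $D_{11}\succeq0$\\
RCT&$I$&$A$&$\smat{B_1&B_2}$&$-\Se B\T$&$\smat{-A&B_1\\B_1\T&D_{11}}\succeq0$, $D_{22}\succeq0$\\\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:2}
Let $\mathcal B$ be a set of signals $(i_{\mathrm{ext}},v_{\mathrm{ext}})$, and fix a row of Table~\ref{tab}. The following are equivalent:
\begin{enumerate}
\item $\mathcal B$ is the external behavior of a network built from the elements named in that row.
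\item The driving points can be divided into two groups so that, with $u=(v_1,i_2)$ and $y=(i_1,v_2)$, $\mathcal B$ is the set of $(u,y)$ that solve \eqref{eq:ss} for some $x$. Here $A,B,C,D$ are as in that row, $(A,B)$ is controllable and $(C,A)$ is observable.
\end{enumerate}
\end{theorem}

The assignment of $u$ and $y$ is the one derived in the proof of \cite[Theorem 2]{Pat}. The statement there encodes it by a permutation matrix.

\begin{proof}
Group the rows and columns of $H$ by the sign of $\Sigma$. Then \eqref{eq:st} says that $H=\smat{H_+&Z\\-Z\T&H_-}$ with $H_\pm\succeq0$, and $H+H\T=0$ says that $H_\pm=0$. Each row of the table is therefore \eqref{eq:st} written out under the relevant restrictions:
\[
\text{no L: }\Si=I,\qquad\text{no C: }\Si=-I,\qquad\text{no R: }H+H\T=0.
\]
(In the last two rows, negating the off-diagonal blocks does not affect semi-definiteness.)

\textit{(2)} $\Rightarrow$ \textit{(1)}: Apply Theorem~\ref{thm:1} with $U=\Lambda=I$ and $\Sigma_0=\Si$.

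\textit{(1)} $\Rightarrow$ \textit{(2)}: Since $\Sigma_0U=U\Si$, Theorem~\ref{thm:1} gives a model in the required row, and we need only make it minimal. In every row $A\T=\pm A$, and $B$ and $C\T$ have the same range. The controllable subspace $\mathcal X$ therefore contains this range and is invariant under $A$ and $A\T$. It is also invariant under $\Si$, because \eqref{eq:st} gives $\Si A^kB=-(A\T)^kC\T\Se$.

Let the columns of $V$ be an orthonormal basis of $\mathcal X$ made of eigenvectors of $\Si$, with those for $+1$ first. Put $(\tilde A,\tilde B,\tilde C)=(V\T AV,V\T B,CV)$. Then
\[
AV=V\tilde A,\qquad V\T A=\tilde AV\T,\qquad B=V\tilde B,\qquad C=\tilde CV\T.
\]
So the maps $x\mapsto V\T x$ and $\tilde x\mapsto V\tilde x$ carry solutions of each model to solutions of the other with the same $(u,y)$. The new matrix $\diag(V,I)\T H\diag(V,I)$ inherits \eqref{eq:st} and the restrictions above. The new model is controllable by construction. It is observable because $\tilde A\T=\pm\tilde A$, and $\tilde C\T$ has the same range as $\tilde B$.
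\end{proof}

\section{Optimal Control of RLCT Networks}\label{sec:ctl}

We now turn to the control theorems of \cite{Pat}. The first concerns the general problem below, in which subscripts refer to channels and not to the partition in Table~\ref{tab}.

\begin{problem}\label{prob:1}
Given $\gamma>0$ and the process
\[
\dot x=Ax+B_1w+B_2u,\quad z=C_1x+D_{11}w+D_{12}u,\quad y=C_2x+D_{21}w,
\]
find a stabilising controller
\begin{equation}\label{eq:K}
\dot x_{\mathrm K}=A_{\mathrm K}x_{\mathrm K}+B_{\mathrm K}y,\qquad u=-C_{\mathrm K}x_{\mathrm K}-D_{\mathrm K}y
\end{equation}
for which the closed-loop transfer function $T_{zw}$ has norm less than $\gamma$. The norm is either the $H_2$ or the $H_\infty$ norm.
\end{problem}

We use three standard facts, none of which involves symmetry. They are stated for controllers written as $\dot x_{\mathrm K}=A_cx_{\mathrm K}+B_cy$, $u=C_cx_{\mathrm K}+D_cy$.

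\smallskip
\noindent\textbf{F1} \cite{SGC}. The $H_\infty$ problem is solvable if and only if there are symmetric $X,Y$ and matrices $\hat A,\hat B,\hat C,\hat D$ such that
\begin{equation}\label{eq:lmi}
\mathbf P=\mat{X&I\\I&Y}\succ0,\qquad
\mat{\mathbf A+\mathbf A\T&\mathbf B&\mathbf C\T\\\mathbf B\T&-\gamma I&\mathbf D\T\\\mathbf C&\mathbf D&-\gamma I}\prec0,
\end{equation}
where
\begin{gather*}
\mathbf A=\mat{AX+B_2\hat C&A+B_2\hat DC_2\\\hat A&YA+\hat BC_2},\qquad
\mathbf B=\mat{B_1+B_2\hat DD_{21}\\YB_1+\hat BD_{21}},\\
\mathbf C=\mat{C_1X+D_{12}\hat C&C_1+D_{12}\hat DC_2},\qquad
\mathbf D=D_{11}+D_{12}\hat DD_{21}.
\end{gather*}
For any square $M,N$ with $MN\T=I-XY$, a solution is then given by $D_c=\hat D$ and
\begin{gather*}
NB_c=\hat B-YB_2\hat D,\qquad C_cM\T=\hat C-\hat DC_2X,\\
NA_cM\T=\hat A-\hat BC_2X-YB_2\hat C-Y(A-B_2\hat DC_2)X.
\end{gather*}

\noindent\textbf{F2} \cite[Chapter 11]{ZD}. If stabilising controllers exist, they are parametrised by the stable proper rational matrices $Q$. Here $D_c=Q(\infty)$ and $T_{zw}=T_0+T_1QT_2$, with fixed stable $T_0,T_1,T_2$ and $T_0(\infty)=D_{11}$.

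\smallskip
\noindent\textbf{F3} \cite[Chapter 13]{ZD}. Call $(A,B_2,C_1,D_{12})$ \emph{regular} if $(A,B_2)$ is stabilisable, and $D_{12}$ and $\smat{A-sI&B_2\\C_1&D_{12}}$ have full column rank for all imaginary $s$. There is then a unique optimal stabilising feedback $u=Fx$ for $\dot x=Ax+B_2u$ with cost $\int_0^\infty|C_1x+D_{12}u|^2dt$. Suppose that $(A\T,C_2\T,B_1\T,D_{21}\T)$ is also regular, with optimal gain $L\T$, and that $D_{11}=0$. Then the $H_2$ optimal controller is
\[
(A_c,B_c,C_c,D_c)=(A+B_2F+LC_2,\,-L,\,F,\,0).
\]

\begin{theorem}\label{thm:3}
Suppose that $\smat{-A&-B_1&-B_2\\C_1&D_{11}&D_{12}\\C_2&D_{21}&0}$ is $\diag(\Si,\Se,\Sigma_{\mathrm K})$-symmetric, for signature matrices that match its blocks. For either norm, the following are equivalent:
\begin{enumerate}
\item Problem~\ref{prob:1} has a solution.
\item It has a solution for which $\smat{-A_{\mathrm K}&-B_{\mathrm K}\\C_{\mathrm K}&D_{\mathrm K}}$ is $\diag(\Si,\Sigma_{\mathrm K})$-symmetric.
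\end{enumerate}
\end{theorem}

In \cite{Pat} this is proved in detail under the assumptions of \cite{DGKF}, and the general case is outlined. For $H_\infty$ we instead average a solution of \eqref{eq:lmi} with its dual. Averaging is a familiar device for symmetric semidefinite programs \cite{CLP}, and it needs no such assumptions. For $H_2$ we follow the duality argument of \cite{Pat}, and carry out the symmetric perturbation suggested there.

\begin{proof}
Only \textit{(1)} $\Rightarrow$ \textit{(2)} needs proof. Write $S=\Si$, and replace $z$ by $-\Se z$ and $y$ by $-\Sigma_{\mathrm K}y$. The hypothesis becomes
\begin{equation}\label{eq:ps}
SA=A\T S,\quad C_1=B_1\T S,\quad C_2=B_2\T S,\quad D_{11}=D_{11}\T,\quad D_{21}=D_{12}\T.
\end{equation}
Now $(A_c,B_c,C_c,D_c)=(A_{\mathrm K},-B_{\mathrm K}\Sigma_{\mathrm K},-C_{\mathrm K},D_{\mathrm K}\Sigma_{\mathrm K})$, so the goal becomes
\begin{equation}\label{eq:cs}
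SA_c=A_c\T S,\qquad SB_c=-C_c\T,\qquad D_c=D_c\T.
\end{equation}

The $H_\infty$ case: Let $W=\smat{0&S\\S&0}$. By \eqref{eq:ps}, the linear involution
\[
(X,Y,\hat A,\hat B,\hat C,\hat D)\mapsto(SYS,\,SXS,\,S\hat A\T S,\,S\hat C\T,\,\hat B\T S,\,\hat D\T)
\]
sends $(\mathbf P,\mathbf A,\mathbf B,\mathbf C,\mathbf D)$ to $(W\mathbf PW,W\mathbf A\T W,W\mathbf C\T,\mathbf B\T W,\mathbf D\T)$. It thus changes both matrices in \eqref{eq:lmi} by a congruence. The average of a solution and its image is therefore a solution fixed by the involution, and we work with this one.

Since $\mathbf P\succ0$, the eigenvalues of $XY$ exceed $1$. So the symmetric matrix $XSX-\tau S=(XY-\tau I)S$ is invertible for $0\le\tau\le1$. Its inertia is then constant, and equal to that of $S$. Write $XSX-S=MSM\T$ and put $N=-SMS$. Then $MN\T=I-XY$, and the formulae in F1 give $D_c=\hat D=\hat D\T$ and
\begin{align*}
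-MSB_c&=\hat C\T-XC_2\T\hat D=MC_c\T,\\
-MSA_cM\T&=S\hat A-\hat C\T C_2X-XC_2\T\hat C-X(SA-C_2\T\hat DC_2)X.
\end{align*}
The last expression is symmetric, so \eqref{eq:cs} holds.

The $H_2$ case: Any solution has $D_{11}+D_{12}D_cD_{12}\T=0$, and the same equation holds for $D_0=(D_c+D_c\T)/2$. Absorbing the feedback $D_0y$ into the process preserves \eqref{eq:ps} and \eqref{eq:cs}, so we may assume that $D_{11}=0$. Replace $Q$ by $Q/(1+\delta s)$ in F2. The closed loop becomes $T_0+(T_{zw}-T_0)/(1+\delta s)$, which tends to $T_{zw}$ in $H_2$ as $\delta\downarrow0$ by dominated convergence. So we may also assume that $D_c=0$.

Append $\epsilon Sx$ and $\epsilon u$ to $z$, and add new disturbances $\epsilon w'$ to $\dot x$ and $\epsilon w''$ to $y$. For small $\epsilon>0$ the same controller still achieves a norm below $\gamma$. The enlarged process satisfies \eqref{eq:ps} and the hypotheses of F3. Its two quadruples differ by the change of state $x\mapsto Sx$, so $L\T=FS$. Its optimal controller therefore has $SB_c=-F\T=-C_c\T$ and $SA_c=SA+C_2\T F+F\T C_2$, which gives \eqref{eq:cs}. Deleting the added channels cannot increase the norm.
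\end{proof}

\subsection{LCT Networks}

For a lossless process with no direct term, an optimal controller can be written down.

\begin{problem}\label{prob:2}
Solve Problem~\ref{prob:1} for the process
\[
\dot x=Ax+B(u+w_1),\qquad y=Cx+w_2,\qquad z=(Cx,u),\qquad w=(w_1,w_2).
\]
\end{problem}

\begin{theorem}\label{thm:4}
Let $A=-A\T$ be non-empty and $C=B\T$, as in row LCT of Table~\ref{tab}. The following are equivalent:
\begin{enumerate}
\item Problem~\ref{prob:2} has a solution.
\item It is solved by $(A_{\mathrm K},B_{\mathrm K},C_{\mathrm K},D_{\mathrm K})=(A-2BB\T,B,B\T,0)$ in the $H_2$ case, and by $u=-\sqrt2\,y$ in the $H_\infty$ case.
\end{enumerate}
\end{theorem}

\begin{remark}
Problem 2 of \cite{Pat} is printed with $z=(y,u)$, but its block diagram and proof use $z=(Cx,u)$, as we do. That there is at least one state is implicit in \cite{Pat}. The worst-case disturbance below, which first hides the state from the controller, is the usual interpretation of the coupling condition in \cite{DGKF}.
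\end{remark}

\begin{proof}
Assume (1). The spectrum of $A$ is imaginary, so the existence of a stabilising controller makes the process controllable and observable. If $x$ is an eigenvector of $A+kBB\T$ with eigenvalue $\lambda$, then $B\T x\ne0$ and $\operatorname{Re}\lambda\,|x|^2=k|B\T x|^2$. So this matrix is stable for $k<0$ and antistable for $k>0$. Put $\eta=Cx$, and note that $\frac d{dt}|x|^2=2\eta\T(u+w_1)$.

The $H_2$ case: When $w=0$ we have $|z|^2+\frac d{dt}|x|^2=|u+\eta|^2$. Hence $F=-B\T$ in F3, and in the same way $L=-B$. This gives the stated controller.

The $H_\infty$ case: Expanding the squares verifies that
\begin{equation}\label{eq:sq}
|z|^2-2|w|^2+\sqrt2\,\tfrac d{dt}|x|^2=|u+\sqrt2\,\eta|^2-2|w_2|^2-|\eta-\sqrt2\,w_1|^2.
\end{equation}
The controller $u=-\sqrt2\,y$ is stabilising and makes the first two terms on the right cancel. Its closed-loop norm is therefore at most $\sqrt2$.

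Suppose that some stabilising controller achieves a norm below $\sqrt2$. Take $w_1=\eta/\sqrt2$ for all $t$, with $w_2=-\eta$ for $t<0$ and $w_2=0$ for $t\ge0$. For $t<0$ we have $y=0$, so we may take $x_{\mathrm K}=0$, $u=0$ and $x=\exp(t(A+BB\T/\sqrt2))x_0$ with $x_0\ne0$. This trajectory decays exponentially as $t\to-\infty$. It also does so as $t\to\infty$, by the small gain theorem, because the gain from $w_1$ to $\eta$ is below $\sqrt2$. The right-hand side of \eqref{eq:sq} is zero for $t<0$ and non-negative for $t\ge0$. Integrating over $\R$ gives $\int|z|^2\ge2\int|w|^2>0$, a contradiction. Hence $\gamma>\sqrt2$, and (2) follows.
\end{proof}

\subsection{RLT/RCT Networks}

In the last problem the disturbance acts directly on the state.

\begin{problem}\label{prob:3}
Given $\gamma>0$ and the process $\dot x=Ax+Bu+w$, $y=Cx+Du$, $z=(y,u)$, find a stabilising controller \eqref{eq:K} with $\|T_{zw}\|_{H_\infty}<\gamma$.
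\end{problem}

\begin{theorem}\label{thm:5}
Let $A,B,C,D$ be as in row RLT of Table~\ref{tab}, with $\smat{-A&B_2\\B_2\T&D_{22}}\succ0$, and put $G_0=D-CA^{-1}B$. The following are equivalent:
\begin{enumerate}
\item Problem~\ref{prob:3} has a solution.
\item It is solved by $u=-G_0\T y$.
\end{enumerate}
\end{theorem}

\begin{remark}
The gain $G_0\T$ is the one derived in the proof in \cite{Pat}. The statement there has the opposite sign on $D_{12}$. We keep the least squares argument of \cite{Pat,PBR}, but need neither the chain form nor a formula for the closed loop. The RCT version, with $\smat{-A&B_1\\B_1\T&D_{11}}\succ0$, follows by exchanging the two groups of driving points.
\end{remark}

\begin{proof}
Let $\xi=(x,u)$ and $y=Cx+Du$. Then $\xi\T H\xi\ge0$, and equality forces $x=0$, $u_2=0$ and $D_{11}u_1=0$, hence $y_1=0$. Taking $x=-A^{-1}Bu$ shows that $u\T G_0u\ge0$, with equality only if $u_2=0$. Now impose $u=-G_0\T y$. For any two solutions of the resulting static equations,
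\begin{align*}
-x\T(Ax+Bu)&=\xi\T H\xi+y\T G_0y,\\
x\T(Ax'+Bu')&=\xi\T\Sigma H\xi'+y\T G_0\Se y'.
\end{align*}
The first expression is positive unless $x=0$ and $y=0$. In particular $x=0$ forces $y=0$, so the loop is well posed and $Ax+Bu=A_{\mathrm{cl}}x$ for some $A_{\mathrm{cl}}$. The second expression is symmetric in the two solutions, because $\Sigma H$ and $G_0\Se$ are symmetric. Hence $A_{\mathrm{cl}}\prec0$. For imaginary $s$, the last factor in
\[
T_{zw}(s)=T_{zw}(0)(I-sA_{\mathrm{cl}}^{-1})^{-1}
\]
is therefore a contraction, and the $H_\infty$ norm is attained at $s=0$.

Under any stabilising controller, the steady-state response to a constant $w$ satisfies $\mat{I&-G_0}z=-CA^{-1}w$. Our controller produces $z=\mat{I&-G_0}\T y$, which is the solution of least norm. So no controller has a smaller gain at $s=0$, and ours is optimal.
\end{proof}

\section{Conclusions}

We have shown that:
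\begin{enumerate}
\item the structured realisations of RLCT networks follow from three properties of the static part of a network, namely its dimension and the symmetry and non-negativity of its power form;
\item the $H_\infty$ results of \cite{Pat} can be proved without Riccati equations, by averaging a standard matrix inequality in the general symmetric case, and by power identities in the lossless and strictly lossy cases.
\end{enumerate}
Degenerate loops and cutsets need no separate treatment, since they affect only the subspaces $\mathcal E$ and $\mathcal V$.

\end{document}
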